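# Safe Bayesian Optimization Is Polynomial in the Dimension: The Exact Exponent for Isotropic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing approaches to safe optimization in high dimension either assume low-dimensional structure or settle for local guarantees. We show that, under the usual frequentist assumption, neither is needed for a sample complexity that is polynomial in the dimension.

Let the objective $f$ and the safety function $g$ have norm at most $B$ in the reproducing kernel Hilbert space of a squared exponential, Matérn, or other Gaussian scale-mixture kernel on $\mathbb R^D$. The task is to come within $\varepsilon$ of the best point reachable from a safe seed through $\{g\ge\varepsilon\}$, without ever violating $g\ge0$. We prove that its minimax sample complexity at noise level $\sigma$ is $\Theta(D+\sigma^2D^p)$ as $D\to\infty$. This holds for all small $\varepsilon/B$ outside an explicit sequence of thresholds, and these thresholds determine the integer $p$. For the squared exponential kernel, $p\sim 2e\ln(B/\varepsilon)$. In contrast, noisy unconstrained optimization of the same objectives has no polynomial bound.

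The optimal algorithm learns an isometric embedding whose dimension is bounded independently of $D$. All its evaluations lie in an arbitrarily small fixed ball around the seed, so they are safe with certainty.

## 1 Introduction

A controller tuned on a robot or a patient must remain safe during tuning. Safe Bayesian optimization (BO) models this as maximizing an unknown function while evaluating only points at which a second unknown function is nonnegative. The classical guarantee is convergence to the best point that can be reached safely from a known seed [1, 2]. Its bounds grow exponentially with the number of parameters $D$.

Wei et al. [3] study musculoskeletal controllers with thousands of parameters. Their method, HdSafeBO, combines a trust region with a low-dimensional isometric embedding and performs well experimentally. Its analysis takes the embedding as given and bounds safety violations, but says nothing about the quality of the solution. Three questions remain:

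1. Does a suitable embedding exist, and can it be learned safely?
2. Can evaluations inside a trust region lead to the best reachable point?
3. How does the cost of safe optimization really depend on $D$?

In this paper, we answer these questions for functions of bounded reproducing kernel Hilbert space (RKHS) norm, the setting of [1, 2]. Each kernel has an explicit sequence $\omega_1\ge\omega_2\ge\cdots\to0$, defined in (2). For $p\ge3$, the minimax number of evaluations on $\mathbb R^D$ satisfies
$$N_D=\Theta(D+\sigma^2D^p)\qquad\text{whenever}\qquad \omega_{p+1}<\varepsilon/B<\omega_p .$$
On a box, the same bounds hold with a factor of two between the accuracies. No additivity, sparsity, convexity or effective dimension is assumed.

The reason is geometric. A bounded norm prevents $g$ from staying above $\varepsilon$ far out in many directions, so the reachable set lies in a tube around a subspace of bounded dimension. Within the tube, only terms of degree at most $p$ in the normal directions matter. Our algorithm, SafeTube, finds the directions responsible for these terms at the optimal cost. In high dimension it can do so without moving away from the seed.

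## 2 Related Work

### 2.1 Safe Bayesian Optimization

SafeOpt [1] and StageOpt [2] compete with the best reachable point. Their bounds involve the size of a discretized safe set and the maximum information gain [4]. LineBO [5] searches safely along lines, and log-barrier methods [6] safely reach approximate KKT points. The recent LCBO [7] extends the local analysis of [8] and bounds the KKT residual with polynomial dependence on $D$, but it permits infeasible evaluations. To our knowledge, no earlier result gives a polynomial bound for the best reachable point without structural assumptions, or determines the dependence on $D$.

### 2.2 High-dimensional Bayesian Optimization

Random embeddings [9] and subspace learning [10, 11] assume that the function varies in only a few directions. Minimax results for kernel bandits, such as [12], fix $D$ and let the accuracy tend to zero. We study the opposite regime. In that regime Kunsch [13] obtained polynomial bounds for uniform approximation in periodic Hilbert spaces, using general linear measurements rather than function values. Integer powers of $D$ also govern kernel regression on spheres [14].

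Several of our ingredients have precedents.

- A tensor of bounded Frobenius norm is close in operator norm to one of bounded rank [15, 16, 17]. Our outer loop is an energy argument of that kind.
- A cost of order $D^p$ is known for noisy optimization of low-rank polynomials and ridge functions of degree $p$ [18, 19]. We use their hidden-direction idea in the lower bound.
- Our direction search combines noisy power iteration [18], the growing samples used for dense constraint satisfaction [20], and sketched matrix products [21]. It needs no rank or eigengap condition and loses no logarithmic factor.
- Extrapolation from a small ball is a form of Lévy's determinism for isotropic Gaussian fields on Hilbert space [22].

## 3 Problem Formulation

We maximize $f$ over a known domain $\mathcal X\subseteq\mathbb R^D$. A point $x$ is safe if $g(x)\ge0$. The seed is the origin, and $\mathcal X\supseteq[-r_0,r_0]^D$ for a fixed $r_0>0$.

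**Assumption 3.1.** The kernel is $k(x,x')=\kappa(|x-x'|)$, where
$$\kappa(t)=\int e^{-st^2/2}\,\mu(ds)$$
for a probability measure $\mu$ on $(0,\infty)$. The functions $f,g$ have RKHS norm at most $B$, and $g(0)\ge\varepsilon>0$. An evaluation at $x$ returns $f(x)$ and $g(x)$ with independent $\mathcal N(0,\sigma^2)$ errors. The quantities $\mu,B,\varepsilon$ and $\sigma\ge0$ are known.

By Schoenberg's theorem [23], these are exactly the continuous normalized radial kernels that are positive definite in every dimension and vanish at infinity. They include the squared exponential, rational quadratic and all Matérn kernels.

The *reachable set* $S_\varepsilon$ is the path component of the seed in $\{x\in\mathcal X:g(x)\ge\varepsilon\}$. An algorithm *succeeds* if all its evaluations are safe and it returns $\hat x\in\mathcal X$ with
$$g(\hat x)\ge0,\qquad f(\hat x)\ge\sup_{S_\varepsilon}f-\varepsilon. \tag{1}$$
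Let $N_D$ be the least evaluation budget with which a randomized algorithm succeeds with probability at least $2/3$ on every instance.

Fix any $r\in(0,r_0]$ with $B\sqrt{2-2\kappa(r)}\le\varepsilon$. We call $\{|x|\le r\}$ the *trust region*. Every point in it is safe, since $|g(x)-g(0)|\le B\sqrt{2-2\kappa(|x|)}$.

Constants may depend on $\mu,B,\varepsilon,p,r_0,r$. They never depend on $D,\sigma,f$ or $g$.

## 4 Safe Optimization with a Learned Embedding

We first define the thresholds. For $p\ge1$ and $a,b,R\ge0$, put
$$\tau_p(a)=\int e^{-sa^2}\sum_{l\ge p}\frac{(sa^2)^l}{l!}\,\mu(ds),$$
$$K_p(a,b)=\int e^{-s(a^2+b^2)/2}\Big(1+\sum_{l\ge p}\frac{(sab)^l}{l!}\Big)\mu(ds).$$
Thus $K_p$ is the kernel along a ray with the terms of degree $1,\dots,p-1$ removed. The function $\tau_p$ is continuous and increases from $0$ to $1$.

Let $\mathcal E_p(R)$ be the infimum of $\sum_{i,l}\lambda_i\lambda_lK_p(a_i,a_l)$ over finite sets of radii $a_i\in[0,R]$ and probability weights $\lambda_i$. Define
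$$\omega_p^2=\sup_{R\ge0}\ \min\{\tau_p(R),\ \mathcal E_p(R)\}. \tag{2}$$

The two quantities have direct meanings. The largest reward that terms of degree at least $p$ can hide at distance $R$ is $B\sqrt{\tau_p(R)}$. The largest safety margin of an equally well hidden corridor leading there is $B\sqrt{\mathcal E_p(R)}$.

**Theorem 4.1.** *Let $p\ge3$, and suppose that one of the following holds:*

- *(a) $\mathcal X=\mathbb R^D$ and $\varepsilon>B\omega_{p+1}$;*
- *(b) $\mathcal X$ is arbitrary and $\varepsilon>2B\omega_{p+1}$.*

*There is a constant $C$ with the following property. For every $\delta\in(0,1/2)$, $D\ge D_0(\delta)$ and $\sigma\ge0$, SafeTube makes at most*
$$C\,(D+\sigma^2D^p)\log(1/\delta)$$
*evaluations, all in the trust region, and its output satisfies (1) with probability at least $1-\delta$.*

In the rest of this section and in the proofs, we rescale so that $B=1$. The algorithm is outlined here and its steps are defined below.

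> **Algorithm 1: SafeTube**
>
> 1. Let $V$ be any line through the origin.
> 2. Repeat at most $\lfloor8/\beta^2\rfloor+1$ times:
>    - For each $h\in\{f,g\}$, each $1\le j\le p$, and each $(u,a)$ in a finite net of $\{u\in V:|u|\le r/2\}\times[0,r/2]$, run Search$(h,j,u,a)$ independently $K$ times.
>    - Estimate the value of each returned test to within $\beta/4$.
>    - If some estimate is at least $3\beta/4$, add the anchor and directions of one such test to $V$. Otherwise leave the loop.
> 3. Estimate the latent functions $A_0^f,A_0^g$ on a finite set $\mathcal Z$ by extrapolating from the trust region.
> 4. Optimize over $\mathcal Z$ and decode the result as in Section 4.3.

### 4.1 Local search for missing directions

Fix a subspace $V$, and let $W=V^\perp$ and $n=\dim W$. Write points as $x=u+a\theta$, where $u\in V$, $a\ge0$, and $\theta\in W$ is a unit vector. Define
$$\phi_s(u)=e^{-s|u|^2/2}\bigoplus_{l\ge0}\frac{s^{l/2}u^{\otimes l}}{\sqrt{l!}},\qquad \chi_j(u,a)(s)=\Big(\frac{e^{-sa^2}(sa^2)^j}{j!}\Big)^{1/2}\phi_s(u).$$
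The vectors $\chi_j(u,a)$ belong to $\mathcal K=L^2(\mu;\bigoplus_lV^{\otimes l})$.

Expanding the exponential shows that
$$\Phi(u+a\theta)=\bigoplus_{j\ge0}\chi_j(u,a)\otimes\theta^{\otimes j}$$
is a feature map for $k$. Hence the RKHS unit ball consists of the functions $h=\langle T^h,\Phi(\cdot)\rangle$ with $\|T^h\|\le1$. We may take each component $T_j^h\in\mathcal K\otimes W^{\otimes j}$ to be symmetric in its $W$ factors. Contracting it with $\chi_j(u,a)$ gives a symmetric $j$-linear form $A_j^h(u,a)$ of Frobenius norm at most one, and
$$h(u+a\theta)=A_0^h(u,a)+\sum_{j\ge1}A_j^h(u,a)[\theta,\dots,\theta]. \tag{3}$$
We write $\|A\|_{\rm op}$ for the maximum of $A[y_1,\dots,y_j]$ over unit vectors.

A *test* at $(u,a)$ consists of orthonormal vectors $b,y_1,\dots,y_j\in W$ and a step $\rho>0$ with $j\rho^2\le1/2$. We call $b$ its anchor and the $y_i$ its directions. Its value is
$$\Delta h=2^{-j}\sum_{\xi\in\{\pm1\}^j}\xi_1\cdots\xi_j\ h\Big(u+a\Big(\sqrt{1-j\rho^2}\,b+\rho\sum_i\xi_iy_i\Big)\Big). \tag{4}$$
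Up to errors bounded in Lemma A.3, this equals $j!\rho^jA_j^h(u,a)[y_1,\dots,y_j]$.

Along random directions this signal is only $O(n^{-j/2})$. Measuring it separately for all $n$ choices of the last direction would cost order $\sigma^2n^{j+1}$. Search instead works in blocks of doubling size, so that the signal grows as more coordinates are measured.

> **Algorithm 2: Search$(h,j,u,a)$**
>
> 1. Draw a uniformly random orthonormal basis of $W$, and call its last vector $b$. Let $E_1,\dots,E_I$ be spanned by consecutive blocks of sizes $m_i=2^im$, where $I$ is maximal with $m_I\le n/(8j)$.
> 2. For $i\le j$, draw $y_i$ uniformly from the unit sphere of $E_i$.
> 3. For $i=j+1,\dots,I$:
>    - Put $\rho_i=m_i^{-1/(4j+4)}$ and $s_i=\prod_{l=i-j+1}^{i}\sqrt{n/m_l}$.
>    - For each basis vector $e$ of $E_i$, measure the test with anchor $b$, directions $y_{i-j+1},\dots,y_{i-1},e$ and step $\rho_i$. Average $1+\lfloor\sigma^2s_i^2m_i^{3/2}\rfloor$ evaluations per point.
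>    - Let $y_i\in E_i$ be the normalized vector of these measurements, or any unit vector of $E_i$ if they all vanish.
> 4. Return the test with directions $y_{I-j+1},\dots,y_I$, step $\rho_*$, and a fresh uniformly random anchor.

**Proposition 4.2.** *For every $j\ge1$ and $\alpha\in(0,1]$, there are positive constants $m,\rho_*,\beta,C$, depending only on $j$ and $\alpha$, such that the following holds for all large $n$. Search uses at most $C(n+\sigma^2n^{\max(j,3)})$ evaluations. If $\|A_j^h(u,a)\|_{\rm op}\ge\alpha$, then with probability at least $\beta$ the returned test satisfies $\Delta h\ge\beta$.*

### 4.2 An isometric embedding from the trust region

Accepted tests are mutually orthogonal functionals on the RKHS, so only boundedly many can be accepted. When the loop stops, the terms of degree $1,\dots,p$ in (3) are small near the seed. A density argument then shows that they are small on any prescribed bounded set.

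**Proposition 4.3.** *Fix $p\ge3$, $L>0$ and $\eta\in(0,1]$. For $D\ge D_0(\delta)$, Steps 1–3 of Algorithm 1 can be run with at most $C(D+\sigma^2D^p)\log(1/\delta)$ evaluations in the trust region, and with $\dim V\le C$, where $C$ may also depend on $L$ and $\eta$. With probability at least $1-\delta/2$, both $h\in\{f,g\}$ satisfy the following.*

1. *$\|A_j^h(u,a)\|_{\rm op}\le\eta$ whenever $1\le j\le p$ and $|u|,a\le L$.*
2. *Each $(u,a)$ with $|u|,a\le L$ has a known representative $z\in\mathcal Z$ with $|A_0^h(u,a)-A_0^h(z)|\le\eta$.*
3. *The estimates satisfy $|\hat h(z)-A_0^h(z)|\le\eta$ on $\mathcal Z$.*

The encoder is $\Pi(u+a\theta)=(u,a)$. For any unit $\theta\in W$, the decoder $(u,a)\mapsto u+a\theta$ is a linear isometry. Since $\sum_{j>p}\|\chi_j(u,a)\|^2=\tau_{p+1}(a)$, equation (3) gives
$$|h(x)-A_0^h(\Pi(x))|\le p\eta+\sqrt{\tau_{p+1}(\operatorname{dist}(x,V))}\qquad(|x|\le L). \tag{5}$$

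### 4.3 Safe optimization in the latent space

The error in (5) grows with the distance from $V$. The safety constraint keeps this distance bounded.

**Proposition 4.4.** *There is $L=L(\mu,\varepsilon)$ such that $S_\varepsilon\subseteq\{|x|\le L\}$. Moreover, suppose that $\Gamma>\omega_{p+1}$, $\Gamma+p\eta<\varepsilon$ and $\tau_{p+1}(R)=\Gamma^2$. If property 1 of Proposition 4.3 holds, then every $x\in S_\varepsilon$ satisfies $\operatorname{dist}(x,V)<R$.*

We can now specify Step 4. In both cases $L$ is taken from Proposition 4.4, and $R$ solves $\tau_{p+1}(R)=\Gamma^2$.

**Case (a).** Choose $\Gamma\in(\omega_{p+1},\varepsilon)$ and $\eta=(\varepsilon-\Gamma)/(p+4)$. Maximize $\hat f$ over $\{z\in\mathcal Z:\hat g(z)\ge2\eta\}$. Decode the maximizer with a fresh uniformly random $\theta$. Random decoding makes the unlearned terms negligible at the output, which is what gives the exact threshold.

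**Case (b).** Choose $\Gamma\in(\omega_{p+1},\varepsilon/2)$ and $\eta=(\varepsilon/2-\Gamma)/(p+4)$. Assign to each $x$ the estimates at the representative of $\Pi(x)$. Maximize $\hat f$ over the points $x\in\mathcal X$ with $|x|\le L$, $\operatorname{dist}(x,V)\le R$ and $\hat g\ge\varepsilon/2$.

In either case, return the seed if no candidate qualifies.

## 5 Optimality and Examples

**Theorem 5.1.** *Let $p\ge1$ and $\varepsilon<B\omega_p$. There is $c>0$ such that*
$$N_D\ge c\,(D+\sigma^2D^p)$$
*for all large $D$ and all $\sigma\ge0$, even if unsafe evaluations are allowed. For unconstrained $\varepsilon$-optimization of $f$ over $\mathcal X$, the same bound holds for every $p\ge1$ and every $\varepsilon<B$.*

Theorems 4.1 and 5.1 together give the main result.

**Corollary 5.2.** *If $\mathcal X=\mathbb R^D$, $p\ge3$ and $\omega_{p+1}<\varepsilon/B<\omega_p$, then $N_D=\Theta(D+\sigma^2D^p)$, uniformly in $\sigma\ge0$.*

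**Proposition 5.3.** *The sequence $\omega_p$ is positive, nonincreasing and tends to zero. For the standard kernels, with any fixed lengthscale, it has the following asymptotics.*

| Kernel | $\omega_p$ as $p\to\infty$ | Exponent $p$ as $\varepsilon/B\to0$ |
|---|---|---|
| Squared exponential | $\exp(-p/(2e)+O(\log p))$ | $2e\ln(B/\varepsilon)+O(\log\log(B/\varepsilon))$ |
| Matérn-$\nu$ | $\Theta\big((\log^2p/p)^{\nu/2}\big)$ | $\Theta\big((B/\varepsilon)^{2/\nu}\log^2(B/\varepsilon)\big)$ |

Halving $\varepsilon$ does not change the last column, so it also describes boxes.

Since $\omega_p\to0$, safe optimization has polynomial complexity in $D$ at every fixed accuracy. For fixed $\sigma>0$, unconstrained optimization has superpolynomial complexity. The difference comes from the benchmark, because a safe learner competes only with points that it can reach.

## 6 Conclusion

We determined how the sample complexity of safe BO depends on the dimension for isotropic kernels and bounded RKHS norms. A trust region and a low-dimensional isometric embedding, two devices used by HdSafeBO, suffice to attain the minimax order. The embedding always exists and can be learned without an unsafe evaluation.

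**Limitations.** The constants and the starting dimension $D_0$ come partly from compactness and should be expected to be very large, so SafeTube is not proposed as a practical method. We assume a norm bound independent of $D$. This differs from the Gaussian process sample assumption in [3], and our theorems do not analyze HdSafeBO itself.

The position of the safety threshold also matters. If it were at most $-\varepsilon$, the instance $g=0$ would make the problem unconstrained. Finally, we do not determine the exact exponent at the thresholds $\varepsilon=B\omega_p$, for $\varepsilon>B\omega_3$, or within the factor of two left for general domains.

## Appendix A. Theoretical Analysis

Throughout, $B=1$ and $P_E$ denotes orthogonal projection onto $E$.

### A.1 Proof of Proposition 4.2

Write $T=T^h$ and $A=A_j^h(u,a)$. In this subsection, $C$ denotes constants depending only on $j$.

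Let $F_1,\dots,F_l\subseteq W$ be mutually orthogonal subspaces. Consider the tensors $v_1\otimes\cdots\otimes v_q$, of any length, in which every factor lies in some $F_i$ and every $F_i$ is used. Let $\mathcal S(F_1,\dots,F_l)$ be $\mathcal K$ tensored with their closed span. In this notation a vector stands for the line it spans.

**Lemma A.1.** *If $(F_1,\dots,F_l)$ is a uniformly random orthogonal tuple with dimensions $d_i\le n/l$, then*
$$\mathbb E\|P_{\mathcal S(F_1,\dots,F_l)}T\|^2\le\prod_{i=1}^l\frac{2ld_i}{n}.$$

*Proof.* Take $l$ disjoint groups of $\lfloor n/l\rfloor$ vectors from a random orthonormal basis. Inside group $i$, form $\lfloor n/(ld_i)\rfloor\ge n/(2ld_i)$ disjoint blocks of size $d_i$. Every choice of one block per group has the required distribution. Different choices give orthogonal spaces $\mathcal S$, so the squared projections of $T$ sum to at most one. ∎

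**Lemma A.2.** *Let $E$ be a uniformly random $d$-dimensional subspace of $\mathbb R^{n'}$, and let $M$ be a fixed linear map into $\mathbb R^{n'}$. Then*
$$\mathbb E\Big\|M^\top\Big(\frac{n'}dP_E-\mathrm{Id}\Big)M\Big\|_F^2\le\frac{2\|M\|_F^4}{d}.$$

*Proof.* The case $d=n'$ is trivial. Otherwise, in any orthonormal basis, a diagonal entry of $P_E$ has law $\mathrm{Beta}(d/2,(n'-d)/2)$. Its mean is $d/n'$ and its variance is at most $2d/n'^2$.

The identity $P_E^2=P_E$ and symmetry show that an off-diagonal entry has second moment at most $(d/n')(1-d/n')/(n'-1)\le d/n'^2$. Thus every entry of $(n'/d)P_E-\mathrm{Id}$ has second moment at most $2/d$. Now expand in the singular vectors of $M$. ∎

**Lemma A.3.** *Every test satisfies*
$$\frac{\Delta h}{j!\rho^j}=A[y_1,\dots,y_j]+\langle T,\zeta'\rangle+\langle T,\zeta''\rangle,$$
*where $\zeta'\in\mathcal S(y_1,\dots,y_j)$ has norm at most $C\rho^2$, and $\zeta''\in\mathcal S(y_1,\dots,y_j,b)$ has norm at most $\rho^{-j}$.*

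*Proof.* Replace $h$ by $\Phi$ in (4). The resulting vector has norm at most one. Expand its tensor powers into orthonormal words in the letters $b,y_1,\dots,y_j$. Averaging over signs keeps exactly the words in which each $y_i$ occurs an odd number of times.

The words of length $j$ contribute $j!\rho^jA[y_1,\dots,y_j]$. The words containing $b$ form an orthogonal component of norm at most one, which gives $\zeta''$.

With $t=sa^2$, the remaining words have total squared norm
$$\int e^{-t}\big(\sinh^j(t\rho^2)-(t\rho^2)^j\big)\mu(ds)\le j\rho^{2j+4}\sup_{t\ge0}t^{j+2}e^{-t/2}.$$
Here we used $\sinh^jy-y^j\le jy^{j+2}e^{jy}$ for $y\ge0$, and $j\rho^2\le1/2$. This gives $\zeta'$. ∎

We also use the following fact. Restrict $l\le j$ arguments of $A$ to distinct blocks $E_i$, and multiply by $\sqrt{n/m_i}$ for each block. All ordered $l$-tuples of distinct basis vectors have the same law, and their contributions to $\|A\|_F^2$ sum to at most one. So, for large $n$, the resulting tensor $A'$ satisfies
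$$\mathbb E\|A'\|_F^2\le\frac{n^l}{n(n-1)\cdots(n-l+1)}\le2. \tag{6}$$

*Proof of Proposition 4.2.*

**Cost.** Since $s_i^2\le C(n/m_i)^j$, step $i$ uses at most $C(m_i+\sigma^2n^jm_i^{5/2-j})$ evaluations. The sizes $m_i$ double and are at most $n$. The total is therefore $O(n+\sigma^2n^j)$ for $j\ge3$, and $O(n+\sigma^2n^{5/2})$ for $j\le2$.

Now assume $\|A\|_{\rm op}\ge\alpha$. We track the rescaled values
$$v_i=s_iA[y_{i-j+1},\dots,y_i],\qquad j\le i\le I,$$
where $s_j$ is given by the same formula as the later $s_i$. We choose $m$ large in terms of $j$ and $\alpha$, and then take $n$ large.

**The first blocks contain a good starting point.** Fix unit vectors with $A[\theta_1,\dots,\theta_j]\ge\alpha$. For $0\le l\le j$, let
$$Q_l=\prod_{i\le l}\sqrt{n/m_i}\ \max A[x_1,\dots,x_l,\theta_{l+1},\dots,\theta_j],$$
where the maximum is over unit vectors $x_i\in E_i$. Then $Q_0\ge\alpha$.

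Take maximizers for $Q_{l-1}$ and leave argument $l$ free. Including the scale factor, this gives a vector $w$ with $\langle w,\theta_l\rangle=Q_{l-1}$. By (6), $\mathbb E|w|^2\le2$. Let $W'$ be the orthogonal complement of $E_1+\dots+E_{l-1}$ in $W$. Then
$$|P_{W'}w|\ge Q_{l-1}-|w|\,|\theta_l-P_{W'}\theta_l|,\qquad \mathbb E|\theta_l-P_{W'}\theta_l|^2\le m_j/n.$$

Given the earlier blocks, $E_l$ is uniform in $W'$, and $Q_l\ge\sqrt{n/m_l}\,|P_{E_l}w|$. Apply Lemma A.2 to the single vector $P_{W'}w$, and use $|\sqrt x-1|\le|x-1|$. This gives
$$\mathbb EQ_l\ge\big(1-\sqrt{2/m}\big)\mathbb EQ_{l-1}-\sqrt{2m_j/n}.$$
Thus $\mathbb EQ_j\ge3\alpha/4$ for large $m$ and $n$. Since $\mathbb EQ_j^2\le2$ by (6), Cauchy–Schwarz yields
$$\Pr(Q_j\ge\alpha/2)\ge\alpha^2/32. \tag{7}$$

**Moving to the next block loses little.** Fix $i>j$. Now let $W'$ be the orthogonal complement in $W$ of the blocks $E_{i-j+1},\dots,E_{i-1}$. Its dimension $n'$ is at least $n/2$.

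Restrict $j-1$ arguments of $A$ to these blocks, rescale as in (6), and restrict the last argument to $W'$. This defines a map
$$M:E_{i-j+1}\otimes\cdots\otimes E_{i-1}\to W'$$
with $\mathbb E\|M\|_F^2\le2$. For $j=1$ its domain is $\mathbb R$.

Conditionally on these $j-1$ blocks, each of $E_{i-j}$ and $E_i$ is uniform in $W'$. For $l\in\{i-j,i\}$, put
$$Z_l=\Big\|M^\top\Big(\frac{n'}{m_l}P_{E_l}-\mathrm{Id}\Big)M\Big\|_F.$$
Lemma A.2 gives $\mathbb E\sqrt{Z_l}\le Cm_i^{-1/4}\le C\rho_i$. Simultaneously for all unit tensors $y$,
$$\Big|\sqrt{n'/m_l}\,|P_{E_l}My|-|My|\Big|\le\sqrt{Z_l}.$$

We may therefore take the adaptively chosen tensor $y=y_{i-j+1}\otimes\cdots\otimes y_{i-1}$. Set $w_i=\sqrt{n/m_i}\,P_{E_i}My$, so that $v_i=\langle w_i,y_i\rangle$. Symmetry of $A$ gives $v_{i-1}\le\sqrt{n/m_{i-j}}\,|P_{E_{i-j}}My|$. Hence
$$|w_i|\ge v_{i-1}-\sqrt{2Z_i}-\sqrt{2Z_{i-j}}. \tag{8}$$

**The measurements are accurate.** Multiply the measured vector at step $i$ by $s_i/(j!\rho_i^j)$. The result is $w_i+d_i+\eta_i$, where $d_i$ is the bias and $\eta_i$ is the noise.

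As $e$ ranges over the basis of $E_i$, the vectors $\zeta'$ of Lemma A.3 are mutually orthogonal and lie in $\mathcal S'=\mathcal S(E_{i-j+1},\dots,E_i)$. The vectors $\zeta''$ are mutually orthogonal and lie in $\mathcal S''=\mathcal S(E_{i-j+1},\dots,E_i,b)$. Bessel's inequality gives
$$|d_i|\le s_i\big(C\rho_i^2\|P_{\mathcal S'}T\|+\rho_i^{-j}\|P_{\mathcal S''}T\|\big).$$
The right side depends only on the random basis. By Lemma A.1, its expectation is at most $C(\rho_i^2+\rho_i^{-j}n^{-1/2})\le C\rho_i$.

The number of repetitions gives
$$\mathbb E|\eta_i|^2\le\rho_i^{-2j}m_i^{-1/2}=\rho_i^2.$$

The unit vector $y_i$ maximizes the inner product with $w_i+d_i+\eta_i$, so $v_i\ge|w_i|-2|d_i|-2|\eta_i|$. Combining this with (8), we obtain
$$v_i\ge v_{i-1}-\ell_i,\qquad \ell_i\ge0,\qquad\mathbb E\ell_i\le C\rho_i.$$
The loss $\ell_i$ depends only on the basis and the observation noise. It does not depend on the initial vectors $y_1,\dots,y_j$.

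**Conclusion.** The sum $\sum_i\rho_i$ is at most $Cm^{-1/(4j+4)}$. For large $m$, (7) and Markov's inequality show that
$$Q_j\ge\alpha/2\qquad\text{and}\qquad\sum_i\ell_i\le\alpha/8$$
hold together with probability at least $\alpha^2/64$.

Condition on the basis and the noise. With probability at least some $c(m,j)>0$, each initial $y_i$ is within $1/(2j)$ of the corresponding maximizer for $Q_j$. Multilinearity then gives $v_j\ge Q_j/2$, and so $v_I\ge\alpha/8$.

Since $m_I>n/(16j)$, we have $s_I\le C$. The final directions therefore satisfy $A[y_{I-j+1},\dots,y_I]\ge\alpha'$ for a constant $\alpha'>0$.

Choose $\rho_*$ so that the $\zeta'$ term in Lemma A.3 is at most $\alpha'/4$. Orthogonal anchors give orthogonal vectors $\zeta''$. The fresh anchor therefore satisfies $\mathbb E\langle T,\zeta''\rangle^2\le\rho_*^{-2j}/(n-j)$. For large $n$, this term is at most $\alpha'/4$ in absolute value with probability at least $1/2$.

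In that case $\Delta h\ge j!\rho_*^j\alpha'/2$. Take $\beta$ to be the smaller of this value and $c(m,j)\alpha^2/128$. ∎

### A.2 Proof of Proposition 4.3

Call $(u,a)$ *local* if $|u|,a\le r/2$. The inner product of $\chi_j(u,a)$ and $\chi_j(u',a')$ is a continuous function of $|u-u'|$, $a$ and $a'$ alone. On bounded sets, each $\chi_j$ therefore has a modulus of continuity independent of $V$ and $D$.

**Lemma A.4.** *There are $\Lambda\ge1$ and $J$, depending only on $\mu,p,r,L,\eta$, with the following property. For every nonzero $V$, every $0\le j\le p$ and all $|u|,a\le L$, there are $J$ local pairs $(u_l,a_l)$ and coefficients $c_l$ such that*
$$\Big\|\chi_j(u,a)-\sum_lc_l\chi_j(u_l,a_l)\Big\|\le\eta/2,\qquad\sum_l|c_l|\le\Lambda.$$

*Proof.* Restricting to a line of $V$ containing $u$, we may assume $V=\mathbb R$. We claim that the local vectors $\chi_j$ span a dense subspace of $\mathcal K$.

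Suppose $Y\in\mathcal K$ is orthogonal to all of them. For fixed $|u|<r/2$,
$$\int e^{-sa^2/2}s^{j/2}\langle Y(s),\phi_s(u)\rangle\,\mu(ds)=0\qquad(0<a<r/2).$$
This Laplace transform converges absolutely and is analytic for $a^2>0$. It therefore vanishes identically. Uniqueness of Laplace transforms gives $\langle Y(s),\phi_s(u)\rangle=0$ for $\mu$-almost every $s$.

Apply this to all rational $u$ in the interval. For almost every $s$, the entire function $u\mapsto\sum_lY_l(s)s^{l/2}u^l/\sqrt{l!}$ then vanishes on an interval. Since $s>0$, it follows that $Y(s)=0$. This proves density.

The set $\{\chi_j(u,a):|u|,a\le L\}$ is compact. Finitely many finite combinations of local vectors therefore approximate all its elements to within $\eta/2$. ∎

*Proof of Proposition 4.3.* Put $\alpha=\eta/(4\Lambda)$. Let $\beta$ be the least of the constants from Proposition 4.2 for $1\le j\le p$.

Choose the local net so that it approximates each local $\chi_j$, $1\le j\le p$, to within $\alpha$. Let $M_0=\lfloor8/\beta^2\rfloor+1$ and $K=\lceil\beta^{-1}\log(8M_0/\delta)\rceil$. We always have $\dim V\le1+(p+1)M_0$, so all nets have bounded size.

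**Good events.** With probability at least $1-\delta/8$, every round in which some net point has $\|A_j^h\|_{\rm op}\ge\alpha$ produces a test with $\Delta h\ge\beta$.

Spending $C(1+\sigma^2)\log(1/\delta)$ evaluations per returned test makes all test estimates accurate to $\beta/4$, with probability at least $1-\delta/8$. For $D\ge\log(1/\delta)$, the searches and these estimates fit the stated budget. Assume both events.

**Termination.** Each accepted test has true value at least $\beta/2$ on $f$ or on $g$. As a functional on the RKHS, it has norm at most one.

After a test is accepted, all its evaluation points belong to $V$. Any later test annihilates $k(x,\cdot)$ for $x\in V$, because all its points are equidistant from $x$. The accepted functionals are therefore mutually orthogonal.

Bessel's inequality allows at most $4/\beta^2$ accepted tests for each of $f$ and $g$. Hence the loop ends with a round in which no test is accepted.

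**Property 1.** In that round, $\|A_j^h\|_{\rm op}<\alpha$ at all net points. Contraction with $T_j^h$ is a linear map of norm at most one from $\mathcal K$ to tensors with the Frobenius norm. Thus $\|A_j^h\|_{\rm op}\le2\alpha$ at all local pairs. By Lemma A.4,
$$\|A_j^h(u,a)\|_{\rm op}\le2\alpha\Lambda+\eta/2=\eta\qquad(|u|,a\le L).$$

**Properties 2 and 3.** Choose a net $\mathcal Z$ of $\{|u|,a\le L\}$, of bounded size, that approximates $\chi_0$ to within $\eta$. This gives property 2.

For a uniformly random unit $\theta\in W$, Lemma A.1 gives
$$\mathbb E\big(h(u+a\theta)-A_0^h(u,a)\big)^2\le2/n. \tag{9}$$
Apply Lemma A.4 with $j=0$ to each $z\in\mathcal Z$. At each of the boundedly many resulting local pairs, draw $\theta$ and average $C(1+\sigma^2)\log(1/\delta)$ evaluations at $u_l+a_l\theta$.

By (9) and the Gaussian tail bound, for $D\ge D_0(\delta)$ all these averages are within $\eta/(2\Lambda)$ of $A_0^h(u_l,a_l)$, with probability at least $1-\delta/4$. Combining them with the coefficients $c_l$ gives property 3.

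Every point evaluated has norm at most $r$. ∎

### A.3 Proof of Proposition 4.4

Choose $R_1$ with $\kappa(R_1)\le\varepsilon^2/2$. Put $q=\lceil2/\varepsilon^2\rceil$ and $L=qR_1$.

A path in $S_\varepsilon$ from the seed to a point of norm at least $L$ contains points $x_0,\dots,x_q$ with $|x_i|=iR_1$. These are pairwise at least $R_1$ apart. Hence
$$\varepsilon^2\le\Big(\frac1{q+1}\sum_ig(x_i)\Big)^2\le\frac1{(q+1)^2}\sum_{i,l}k(x_i,x_l)\le\frac1{q+1}+\frac{\varepsilon^2}2<\varepsilon^2.$$
This contradiction proves the first claim.

For the second claim, $\tau_{p+1}(R)=\Gamma^2>\omega_{p+1}^2$ and (2) imply $\mathcal E_{p+1}(R)<\Gamma^2$. Choose radii $a_i\in[0,R]$ and probability weights $\lambda_i$ with
$$\sum_{i,l}\lambda_i\lambda_lK_{p+1}(a_i,a_l)\le\Gamma^2.$$

Suppose a path in $S_\varepsilon$ from the seed reaches distance $R$ from $V$. By continuity it contains points $x_i=u_i+a_i\theta_i$ with these normal radii.

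Let $\Psi_i$ be the projection of $\Phi(x_i)$ onto degree $0$ and the degrees above $p$. Then
$$\langle\Psi_i,\Psi_l\rangle=\int e^{-s|u_i-u_l|^2/2}e^{-s(a_i^2+a_l^2)/2}\Big(1+\sum_{j>p}\frac{(sa_ia_l\langle\theta_i,\theta_l\rangle)^j}{j!}\Big)\mu(ds).$$
Term by term, this is at most $K_{p+1}(a_i,a_l)$. Property 1 now gives
$$\varepsilon\le\sum_i\lambda_ig(x_i)\le p\eta+\Big\|\sum_i\lambda_i\Psi_i\Big\|\le p\eta+\Gamma<\varepsilon,$$
a contradiction. ∎

### A.4 Proof of Theorem 4.1

We have $\Gamma<\varepsilon\le g(0)\le1$, so the radius $R$ in Section 4.3 exists. Proposition 4.3 gives the number and location of the evaluations. Assume its three properties.

For every $x$ with $|x|\le L$ and $\operatorname{dist}(x,V)\le R$, inequality (5) shows that the representative $z$ of $\Pi(x)$ satisfies
$$|\hat h(z)-h(x)|\le\Gamma+(p+2)\eta,\qquad h\in\{f,g\}. \tag{10}$$
By Proposition 4.4, this applies to all $x\in S_\varepsilon$.

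In case (a), the right side of (10) equals $\varepsilon-2\eta$. Thus the representative of every $x\in S_\varepsilon$ is a candidate. The selected point $\hat z$ satisfies
$$\hat g(\hat z)\ge2\eta,\qquad\hat f(\hat z)\ge\sup_{S_\varepsilon}f-\varepsilon+2\eta.$$
By (9) and property 3, the decoded point satisfies $|h(\hat x)-\hat h(\hat z)|\le2\eta$ for both functions, except with probability $4/(n\eta^2)$. This is at most $\delta/2$ for large $D$, and (1) follows.

In case (b), the right side of (10) is at most $\varepsilon/2$. Every candidate is therefore safe, and every point of $S_\varepsilon$ is a candidate. Maximizing $\hat f$ loses at most $\varepsilon$. ∎

### A.5 Proof of Theorem 5.1

**The instances.** Use the feature map with $V=\{0\}$. Choose $R$ such that both $\tau_p(R)$ and $\mathcal E_p(R)$ exceed $\varepsilon^2$.

For a unit vector $v$, let $\Psi_v(a)$ be the projection of $\Phi(av)$ onto degree $0$ and the degrees at least $p$. Then $\langle\Psi_v(a),\Psi_v(b)\rangle=K_p(a,b)$.

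The point of least norm in the closed convex hull of $\{\Psi_v(a):0\le a\le R\}$ has squared norm $\mathcal E_p(R)$. Normalize it to a unit vector $G_v$, and let $g_v=\langle G_v,\Phi(\cdot)\rangle$. The projection inequality for convex sets gives
$$g_v(av)\ge\sqrt{\mathcal E_p(R)}>\varepsilon\qquad(0\le a\le R).$$

Let $F_v$ be the normalized projection of $\Phi(Rv)$ onto the degrees at least $p$, and let $f_v=\langle F_v,\Phi(\cdot)\rangle$. Then $f_v(Rv)=\sqrt{\tau_p(R)}$. The pair $(f_v,g_v)$ satisfies Assumption 3.1.

The degree-$l$ components of $F_v$ and $G_v$ have the form $\gamma_l(s)v^{\otimes l}$, with $\gamma_l$ independent of $v$. In particular, the degree-zero part $g_0$ of $g_v$ does not depend on $v$. Cauchy–Schwarz gives
$$|f_v(a\theta)|\le|\langle\theta,v\rangle|^p,\qquad|g_v(a\theta)-g_0(a\theta)|\le|\langle\theta,v\rangle|^p. \tag{11}$$

Draw $v$ uniformly. With probability tending to one, $R\|v\|_\infty\le r_0$, and then $Rv\in S_\varepsilon$. In that case, (11) shows that a successful output $\hat x=\hat a\hat\theta$ must satisfy
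$$|\langle\hat\theta,v\rangle|\ge c_1:=\big(\sqrt{\tau_p(R)}-\varepsilon\big)^{1/p}. \tag{12}$$
So, for large $D$, an algorithm with budget $N$ and success probability $2/3$ achieves (12) with probability at least $0.6$.

**The term $D$.** The values at $a_t\theta_t$ depend on $v$ only through $\langle\theta_t,v\rangle$. Reveal these inner products exactly. We may assume $N+1\le D$.

Orthonormalize $\theta_1,\dots,\theta_N,\hat\theta$ in order, inserting a new orthogonal vector whenever one is redundant. Each vector is chosen before its inner product with $v$ is revealed. By rotation invariance, these inner products have the law of the first $N+1$ coordinates of $v$. Hence
$$0.6\,c_1^2\le\mathbb E\langle\hat\theta,v\rangle^2\le(N+1)/D.$$

**The term $\sigma^2D^p$.** Let $\sigma>0$. Write $\mathbb P_v$ for the law of the interaction with $(f_v,g_v)$, and $\mathbb P_0$ for its law with $(0,g_0)$.

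The chain rule, (11), and the moment bound $\mathbb E_v\langle\theta,v\rangle^{2p}\le(2p-1)!!\,D^{-p}$ give
$$\mathbb E_v\,\mathrm{KL}(\mathbb P_0\Vert\mathbb P_v)\le\frac{(2p-1)!!\,N}{\sigma^2D^p}.$$
Under $\mathbb P_0$ the output is independent of $v$, so (12) has probability at most $1/(c_1^2D)$. Pinsker's and Jensen's inequalities yield
$$0.6\le\frac1{c_1^2D}+\sqrt{\frac{(2p-1)!!\,N}{2\sigma^2D^p}}.$$
Thus $N\ge c\sigma^2D^p$ for large $D$. Neither argument restricts the evaluation points.

For the unconstrained problem, use $f_v$ alone. Only $\tau_p(R)>\varepsilon^2$ is needed, and for any $p$ and $\varepsilon<1$ this holds when $R$ is large. ∎

### A.6 Proof of Proposition 5.3

Both $\tau_p$ and $K_p$ decrease with $p$, so $\omega_p$ is nonincreasing.

The function $\pi_0(R)=\int e^{-sR^2}\mu(ds)$ decreases from $1$ to $0$. Let $R_p$ be the radius at which $\pi_0=\tau_p$, and let $c_p>0$ be their common value.

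For $a,b\le R_p$ we have $K_p(a,b)\ge c_p$, so $\omega_p^2\ge c_p$. Conversely, $\tau_p(R)\le c_p$ for $R\le R_p$, while $\mathcal E_p(R)\le K_p(R_p,R_p)=2c_p$ for $R\ge R_p$. Therefore
$$c_p\le\omega_p^2\le2c_p.$$
For each fixed $R$, $\tau_p(R)\to0$ as $p\to\infty$. Hence $R_p\to\infty$ and $c_p\to0$. Changing the lengthscale only rescales $R$, so it leaves $\omega_p$ unchanged.

**Squared exponential kernel.** Take $\mu$ to be the point mass at $1$, and put $t=R_p^2$. Then $c_p=e^{-t}$ and $\sum_{l\ge p}t^l/l!=1$.

It follows that $t\le(p!)^{1/p}\le(p+1)/2$, so the series is at most twice its first term. Thus $p!/2\le t^p\le p!$. Stirling's formula gives $t=p/e+O(\log p)$.

**Matérn kernel.** After rescaling, $\mu$ is the law of $1/G$, where $G\sim\mathrm{Gamma}(\nu,1)$. Let $G_p\sim\mathrm{Gamma}(p,1)$ be independent of $G$. Then
$$\tau_p(R)=\Pr(G\le R^2/G_p).$$
We have $\Pr(G\le y)\le Cy^\nu$ for all $y>0$, with a matching lower bound for $y\le1$. Also $\mathbb EG_p^{-\nu}=\Theta(p^{-\nu})$ and $\Pr(G_p\le2p)\ge1/2$. Hence, for large $p$ and $R^2\le p$,
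$$\tau_p(R)=\Theta\big((R^2/p)^\nu\big).$$
Finally, $\pi_0(R)=\kappa(\sqrt2R)=e^{-\Theta(R)}$ for large $R$. The crossing therefore occurs at $R_p=\Theta(\log p)$, and $c_p=\Theta((\log^2p/p)^\nu)$.

Inverting these two estimates gives the last column of the table. ∎
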